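# On the Hardness of Max-Vertex-Cover in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-Vertex-Cover (MVC) asks for $k$ vertices of an $n$-vertex graph that touch as many edges as possible. We prove that, for every rational $0<\sigma<1/2$, there is an $\epsilon>0$ such that it is NP-hard to approximate MVC within $1-\epsilon$ in simple unweighted bipartite graphs with $k=\lfloor\sigma n\rfloor$. For $\sigma\ge 1/2$ the problem is trivial. The same proof shows that Min-Bisection and Dense-$\frac n2$-Subgraph have no polynomial time approximation scheme unless P=NP. The reductions are deterministic and use no conjecture, but the gaps are very small. The main tool is a probabilistically checkable proof of polynomial size in which every two queries are almost uncorrelated. It is built from the principal minors on a small space spanned by rank-one matrices.

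**Key words.** Max-vertex-cover, bipartite graph, minimum bisection, dense subgraph, hardness of approximation, probabilistically checkable proof.

## 1 Introduction

A vertex of a graph covers the edges incident with it. Given a graph with $n$ vertices and an integer $k$, the Max-Vertex-Cover (MVC) problem is to cover as many edges as possible with $k$ vertices. Petrank [22] showed that MVC has no polynomial time approximation scheme (PTAS) unless P=NP.

Ageev and Sviridenko [1] obtained the ratio $3/4$ by linear programming. Han, Ye, Zhang and Zhang [14] studied the ratio as a function of $\sigma=k/n$ and improved it, for a range of $\sigma$, by semidefinite programming. The algorithm of Raghavendra and Tan [24] gives $0.92$ for every $k$ (Manurangsi [18]). Austrin and Stanković [4] showed that about $0.929$ is the limit under the Unique Games Conjecture, a proof of which has now been announced [20].

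These lower bounds do not apply to bipartite graphs, where a minimum vertex cover can be found by matching. Bipartite MVC is nevertheless NP-hard (Apollonio and Simeone [2], Caskurlu et al. [9], Joret and Vetta [15]). Linear programming gives the ratio $8/9$ [9], and a preprint of Paschos [21] claims a PTAS. We know of no earlier proof that approximating the problem within some constant is NP-hard.

There is a reason why the usual reductions fail. If the bound $k$ is replaced by a price per vertex, bipartite MVC becomes a minimum cut problem. All the hardness must therefore come from one global constraint, and a solution is free to overspend on some gadgets and underspend on others.

The same difficulty arises in two other problems. Min-Bisection asks for a partition into two equal parts with the fewest crossing edges. Dense-$k$-Subgraph asks for $k$ vertices spanning the most edges. The earlier results known to us exclude a PTAS for them only under assumptions stronger than P$\ne$NP: the hardness of random 3SAT (Feige [10]), the absence of randomized $2^{n^\delta}$-time algorithms for SAT for some $\delta>0$ (Khot [16]), or the Small-Set Expansion Hypothesis (see [23]).

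Our main result is that, unless P=NP, none of the following problems has a PTAS, even in simple unweighted graphs:

- bipartite MVC with $k=\lfloor\sigma n\rfloor$, for any fixed rational $0<\sigma<1/2$ (Theorem 4);
- Dense-$\frac n2$-Subgraph and Min-Bisection (Theorem 5).

The range of $\sigma$ is best possible, since the smaller side of a bipartite graph covers every edge. In particular, the claim of [21] would imply P=NP. Our gaps are tiny, and we do not determine the optimal ratios.

All three results follow from a new probabilistically checkable proof (PCP), given in Theorem 3. Its number of queries and its soundness are absolute constants. Yet for every $\lambda>0$ we can make the covariance of any two answers at most $\lambda$, whatever proof is supplied. This is a pairwise form of the quasi-randomness introduced by Khot [16], whose PCP has size $2^{n^\delta}$. Ours has polynomial size for each fixed $\lambda$.

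The construction uses a space of matrices of logarithmic dimension over a fixed finite field. The space is spanned by rank-one matrices, and one step in a random one of these directions mixes well. A determinant is affine in every rank-one direction, whatever its order. The principal minors can thus carry a whole NP witness while having degree one along all the lines that the verifier uses.

Several ingredients come from earlier work.

- That minors are affine in rank-one directions is classical; see Ball [5].
- The idea of obtaining from algebraic curves a well-mixing set of directions, with many functions affine along them, is not ours. We recall it from work of Mao [19] on Cayley high-dimensional expanders, which we cite from memory. We prove the version that we need.
- Our line test follows Rubinfeld and Sudan [25] and Friedl and Sudan [12], with few directions as in Ben-Sasson et al. [7].
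- Section 4 is a form of the sum-check protocol [17], and the bit-level checks follow [3]. Algebraic-geometry codes were used for PCPs in [6].

## 2 A space spanned by rank-one matrices

Fix $0<\lambda\le10^{-7}$. Let $\ell$ be the least power of $2$ with $\ell\ge1+4/\lambda$, and let $\mathbb F$ be the field with $q=\ell^2$ elements. An *absolute* constant depends neither on $\lambda$ nor on the input. Running times are polynomial for fixed $\lambda$. We write $[m]=\{1,\dots,m\}$.

We use the following known facts. For each $e\ge1$, Garcia and Stichtenoth [13] construct a function field over $\mathbb F$ of genus at most $\ell^e$, with a rational place $P_\infty$ and $(\ell-1)\ell^e$ further rational places. Let $\mathcal L(a)$ be the space of functions with no pole except one of order at most $a$ at $P_\infty$. Its dimension is at least $a+1-\ell^e$, and a nonzero member has at most $a$ zeros. For $a<(\ell-1)\ell^e$, the values of a basis at the further places can be computed in time polynomial in $\ell^e$ (Shum et al. [26]).

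**Lemma 1** *Given $m$, one can compute in time polynomial in $m$ nonzero vectors $u_1,\dots,u_N\in\mathbb F^m$, with $N\le qm$, such that $u_1,\dots,u_m$ are the unit vectors, and every quadratic form vanishes either on all the $u_P$ or on at most $\lambda N$ of them.*

*Proof.* Take the least $e\ge1$ with $\ell^e\ge m$, and put $N=(\ell-1)\ell^e\le qm$. The space $\mathcal L(2\ell^e)$ has dimension greater than $m$, and evaluation at the $N$ places is injective on it. After renumbering the places, Gaussian elimination gives members $\phi_1,\dots,\phi_m$ with $\phi_i(j)=\delta_{ij}$ for $i,j\le m$. Put $u_P=(\phi_1(P),\dots,\phi_m(P))$.

A quadratic form in the $\phi_i$ belongs to $\mathcal L(4\ell^e)$. It is therefore zero or has at most $4\ell^e\le\lambda N$ zeros. Finally, discard the places with $u_P=0$. This cannot increase the fraction of zeros. ∎

Let
$$d_P=u_Pu_P^T,\qquad W=\operatorname{span}\{d_1,\dots,d_N\}\subseteq\mathbb F^{m\times m}.$$
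Then $|W|\le q^{qm}$. For $\alpha\le m$, the matrix $d_\alpha$ has a single nonzero entry, a $1$ in position $(\alpha,\alpha)$. By Lemma 1,
$$\Pr_P\{\phi(d_P)=0\}\le\lambda\quad\text{for every nonzero linear functional }\phi\in W^*. \tag{1}$$
In particular, any collection of more than $\lambda N$ of the $d_P$ spans $W$.

For $h:W\to\mathbb R$, let $\Pi_Ph(x)=\mathrm E_{t\in\mathbb F}\,h(x+td_P)$. The $\Pi_P$ are commuting orthogonal projections, where inner products are taken under the uniform distribution.

**Lemma 2** *If $\mathrm E\,h=0$, then $\mathrm E_P\|\Pi_Ph\|^2\le\lambda\|h\|^2$.*

*Proof.* Expand $h$ in the characters $(-1)^{\operatorname{Tr}\phi(x)}$, $0\ne\phi\in W^*$. The projection $\Pi_P$ fixes such a character if $\phi(d_P)=0$ and annihilates it otherwise. Now use (1). ∎

A *polynomial* on $W$ means a formal polynomial in linear coordinates of $W$. Its formal derivative in the direction $y\in W$ is denoted by $\partial_y$. These operators commute and depend linearly on $y$. For $\alpha\in[m]$ and $S\subseteq[m]$, put
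$$\partial_\alpha=\partial_{d_\alpha},\qquad \partial_S=\prod_{\alpha\in S}\partial_\alpha,\qquad F_S(x)=\det(x_{\alpha\beta})_{\alpha,\beta\in S},$$
with $F_\emptyset=1$.

**Lemma 3** *For every $P$, the polynomial $F_S(x+td_P)$ has degree at most one in $t$. Moreover, $\partial_{S'}F_S=F_{S\setminus S'}$ if $S'\subseteq S$, and $\partial_{S'}F_S=0$ otherwise.*

*Proof.* Expand the determinant by multilinearity in its columns. A term containing two columns of $d_P$ vanishes, because they are proportional.

For $\alpha\in S$ we have $F_S(x+td_\alpha)=F_S(x)+tF_{S\setminus\{\alpha\}}(x)$. For $\alpha\notin S$ we have $F_S(x+td_\alpha)=F_S(x)$. The second assertion follows by iteration. ∎

## 3 Two properties of low-degree functions

Let $\Sigma$ be a finite vector space over $\mathbb F$. A function $f:W\to\Sigma$ has *degree at most $e$ along $P$* if, for each $x$, the map $t\mapsto f(x+td_P)$ is given by a polynomial of degree at most $e$. For $e=3$ we say that $f$ is *cubic along $P$*. These properties are preserved by translations and linear combinations. We write $\operatorname{dist}(f,g)=\Pr_x\{f(x)\ne g(x)\}$.

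### 3.1 Size of the support

**Lemma 4** *Suppose that $f$ has degree at most $7$ along at least $N/2$ indices $P$. Then either $f=0$, or $f$ is nonzero on more than one third of $W$.*

*Proof.* Let $h$ be the indicator of the support, and suppose $\mu=\mathrm E\,h>0$. For each of the given indices, $\Pi_Ph\ge1-7/q$ on the support. By Lemma 2,
$$\tfrac12(1-7/q)\mu\le\mathrm E_P\langle h,\Pi_Ph\rangle\le\mu^2+\lambda\mu .$$
Hence $\mu>1/3$. ∎

### 3.2 The line test

For each $P$, let $f_P$ be a function that is cubic along $P$ and nearest to $f$. It is then nearest to $f$ on each line of direction $d_P$. Let $e_P$ be the indicator of $\{f\ne f_P\}$, and let $\delta_P(f)=\mathrm E\,e_P$. Put $\eta=1/120$.

**Lemma 5** *If the four functions $\Pi_Pe_Q$, $\Pi_Qe_P$, $\Pi_P\Pi_Qe_P$ and $\Pi_P\Pi_Qe_Q$ are at most $\eta$ at $x$, then $f_P(x)=f_Q(x)$.*

*Proof.* Write $[s,t]=x+sd_P+td_Q$. For a tuple $\mathbf t$ of four distinct field elements, let $c_j(\mathbf t)$ be the coefficients with $p(0)=\sum_jc_j(\mathbf t)p(t_j)$ for all cubics $p$.

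Choose $s$ and $\mathbf t$ independently and uniformly. With probability at least $1-9\eta$, the function $e_Q$ vanishes at $[s,0]$ and both $e_P$ and $e_Q$ vanish at the four points $[s,t_j]$. In that event
$$f[s,0]=f_Q[s,0]=\sum_jc_j(\mathbf t)f_Q[s,t_j]=\sum_jc_j(\mathbf t)f_P[s,t_j].$$
For fixed $\mathbf t$, the last expression is a cubic in $s$. Since $f_P$ is nearest to $f$ on this line, $\Pi_Pe_P(x)\le9\eta$. Likewise $\Pi_Qe_Q(x)\le9\eta$.

Now choose two independent tuples $\mathbf s,\mathbf t$. Consider the sixteen points $[s_i,t_j]$ and the eight points $[s_i,0]$, $[0,t_j]$. The probability that $e_P$ or $e_Q$ is nonzero at one of them is at most $16\cdot2\eta+8\cdot10\eta<1$. So for some choice we have $f=f_P=f_Q$ at all of them. Interpolating twice, in either order, gives
$$f_P(x)=\sum_{i,j}c_i(\mathbf s)c_j(\mathbf t)f[s_i,t_j]=f_Q(x).\qquad∎$$

**Theorem 1** *If $\delta=\mathrm E_P\,\delta_P(f)\le10^{-3}$, then there is a function $g$ with $\operatorname{dist}(f,g)\le4\delta$ that is cubic along at least $N/2$ indices.*

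*Proof.* We modify $f$ and a set $\mathcal P$ of indices in rounds $j=0,1,\dots$, starting from $\mathcal P=[N]$. At the start of round $j$, the average of $\delta_P=\delta_P(f)$ over $\mathcal P$ will be at most $2^{-j}\delta$.

First delete from $\mathcal P$ the indices with $\delta_P>\eta/2$. There are at most $2^{1-j}\delta N/\eta$ of them. The total over all rounds is at most $4\delta N/\eta<N/2$, so $|\mathcal P|\ge N/2$ throughout. The new average $\bar\delta$ is still at most $2^{-j}\delta$.

For $P,Q\in\mathcal P$, Lemma 5 and Chebyshev's inequality give
$$\operatorname{dist}(f_P,f_Q)\le\frac8{\eta^2}\Big(\|\Pi_P(e_Q-\delta_Q)\|^2+\|\Pi_Q(e_P-\delta_P)\|^2\Big).$$
Here we used that a further projection does not increase the norm. By Lemma 2, the average of the first squared norm over $P\in\mathcal P$ is at most $2\lambda\delta_Q$, and the second is symmetric. Thus
$$\mathrm E_{P,Q\in\mathcal P}\operatorname{dist}(f_P,f_Q)\le\frac{32\lambda}{\eta^2}\,\bar\delta\le\frac{\bar\delta}4 .$$
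Some $Q\in\mathcal P$ therefore satisfies
$$\mathrm E_{P\in\mathcal P}\operatorname{dist}(f_P,f_Q)+\frac{\delta_Q}4\le\frac{\bar\delta}2 .$$
Replace $f$ by $f_Q$. This moves $f$ by $\delta_Q\le2\bar\delta$, and the new average error is at most $\bar\delta/2$.

Eventually the average error is below $1/(N|W|)$, and hence is zero. The total movement is at most $4\delta$. ∎

## 4 Differential formulation of quadratic equations

It is NP-complete to decide whether a system of quadratic equations in unknowns $\zeta_i\in\mathbb F_2$ has a solution [11]. Given such a system, add the equations $\zeta_i^2=\zeta_i$ and homogenize with $\zeta_0=1$. Replace each product $\zeta_i\zeta_j$ by $c_ic'_j$, and add the equations $c_0c_0'=1$ and $c_ic_0'=c_0c_i'$.

A solution $\zeta$ gives the solution $c=c'=\zeta$. Conversely, a solution $(c,c')$ over $\mathbb F$ gives the solution $\zeta_i=c_ic_0'$, because then $\zeta_i\zeta_j=c_ic_j'$. After padding, it is thus NP-hard to decide the solvability over $\mathbb F$ of
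$$\text{(BS)}\qquad\sum_{I,J\in\{0,1\}^\kappa}a_{IJK}\,c_I\,c'_J=b_K,\qquad K\in\{0,1\}^\kappa .$$
Here $\kappa$ is logarithmic in the input size, and we may assume that it exceeds any given constant.

Apply Section 2 with $m=24\kappa$, so that $W$ has polynomial size. Label $10\kappa$ of the indices in $[m]$ by the pairs $(i,b)\in[5\kappa]\times\{0,1\}$. For $\nu=1,\dots,5$, *block $\nu$* consists of the pairs with $(\nu-1)\kappa<i\le\nu\kappa$. A string $I\in\{0,1\}^\kappa$ selects from this block the set
$$I^\nu=\{((\nu-1)\kappa+i,\;I_i):i\in[\kappa]\}.$$
Define the polynomials
$$A=\sum_{I,J,K}a_{IJK}F_{I^3\cup J^4\cup K^5},\qquad B=\sum_Kb_KF_{K^5}.$$
Both can be evaluated in polynomial time. Consider the following system in unknown polynomials $C_\nu$, $U_i$, $U_{i,b}$:
$$
\text{(DS)}\qquad
\begin{aligned}
\partial_\alpha C_\nu&=0 &&(\nu=1,2;\ \alpha\text{ in a block other than }\nu),\\
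U_0&=A\,C_1C_2,\\
U_{i,b}&=\partial_{(i+2\kappa,b)}U_{i-1} &&(i\in[2\kappa];\ b=0,1),\\
U_i&=\partial_{(i,0)}U_{i,0}+\partial_{(i,1)}U_{i,1} &&(i\in[2\kappa]),\\
U_{2\kappa}&=B .
\end{aligned}
$$
List its $s=6\kappa+3$ unknowns as $T=(T_1,\dots,T_s)$, with $T_1=C_1$ and $T_2=C_2$. Exactly $m$ first derivatives occur in it. List them as $\partial_{v_l}T_{j_l}$, $l\in[m]$, where $v_l\in W$.

**Lemma 6** *If (DS) has a solution, then so does (BS). If (BS) has a solution, then (DS) has one in which, for every $P$, each $T_j(x+td_P)$ has degree at most $3$ in $t$, and degree at most $1$ for $j=1,2$.*

*Proof.* Suppose that the first four lines of (DS) hold. Each derivative from blocks $1$ to $4$ annihilates two of the three factors $A,C_1,C_2$, together with all their derivatives. By Lemma 3,
$$U_{2\kappa}=\sum_{I,J}\partial_{I^1}\partial_{J^2}\partial_{I^3}\partial_{J^4}(AC_1C_2)
=\sum_{I,J,K}a_{IJK}\,(\partial_{I^1}C_1)(\partial_{J^2}C_2)\,F_{K^5}. \tag{2}$$
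If also $U_{2\kappa}=B$, apply $\partial_{K^5}$ to both sides and evaluate at $0$. We find that $c_I=\partial_{I^1}C_1(0)$ and $c'_J=\partial_{J^2}C_2(0)$ solve (BS).

Conversely, let $(c,c')$ solve (BS). Put $C_1=\sum_Ic_IF_{I^1}$ and $C_2=\sum_Jc'_JF_{J^2}$. These satisfy the first line of (DS). Define the other unknowns by the next three lines. Then (2) gives the last line.

By Lemma 3, each of $A,C_1,C_2$ has degree at most one in $t$ after the substitution $x\mapsto x+td_P$. Differentiation with respect to $x$ does not increase the degree in $t$. ∎

## 5 The basic verifier

### 5.1 Records

Let $\Lambda=\mathbb F^s\times W^*\times(\mathbb F\otimes_{\mathbb F_2}\mathbb F)$. A *record* is an additive map $\beta:\mathbb F_2\times W\to\Lambda$. It determines a triple $(T,H,Z)=\beta(1,0)$. It also determines an additive map $\Gamma:W\to\mathbb F^s$, where $\Gamma y$ is the first component of $\beta(0,y)$.

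Suppose that a record $\beta_x$ is given at every $x\in W$. We intend $T(x)$ to be the value of a solution of (DS), and $\Gamma(x)$ to be its Jacobian. The function $f=(T,\Gamma)$ takes values in a vector space over $\mathbb F$, with scalars acting on $\mathbb F^s$.

Choose $x\in W$, $P\in[N]$ and four distinct $t_i\in\mathbb F$ uniformly. Put $x_i=x+t_id_P$, and let $p=(p_T,p_\Gamma)$ be the cubic with $p(t_i)=f(x_i)$. Consider the following conditions.

- (C1) $p(0)=f(x)$.
- (C2) $p_T'(0)=\Gamma(x)d_P$.
- (C3) $\Gamma(x)$ is $\mathbb F$-linear.
- (C4) $Z(x)=T_1(x)\otimes T_2(x)$.
- (C5) $H(x)(y)=\sum_{l,l'}y_{ll'}\,(\Gamma(x)v_{l'})_{j_l}$ for all $y\in W$.
- (C6) The equations of (DS) hold at $x$ when the unknowns are read from $T(x)$, the $l$-th derivative is read as $H(x)(d_l)$, and $C_1C_2$ is read as the image of $Z(x)$ under the multiplication map $\mathbb F\otimes_{\mathbb F_2}\mathbb F\to\mathbb F$.

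Note that (C5) implies $H(x)(d_l)=(\Gamma(x)v_l)_{j_l}$.

A solution $T$ of (DS) gives *honest* records. Take $\Gamma(x)y=\partial_yT(x)$, define $Z$ and $H$ by (C4) and (C5), and put
$$\beta_x(y_0,y)=\big(y_0T(x)+\Gamma(x)y,\ y_0H(x),\ y_0Z(x)\big).$$
For the solution in Lemma 6, all six conditions always hold.

**Lemma 7** *If (C1)–(C6) hold together with probability at least $1-10^{-3}$, then (DS) has a solution.*

*Proof.* Given $P$, the line and the four points $x_i$, the point $x$ is uniform on that line. Hence (C1) fails with probability at least $\mathrm E_P\,\delta_P(f)$. Theorem 1 gives a function $g=(\tilde T,\tilde\Gamma)$ with $\operatorname{dist}(f,g)\le0.004$ that is cubic along a set $\mathcal P$ of at least $N/2$ indices.

Call a sample *good* if all six conditions hold and $f=g$ at its five points. A sample is good with probability at least $1-0.021$.

If $x$ belongs to a good sample, then $g$ has two properties at $x$:

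- (a) $\tilde\Gamma(x)(ay)=a\tilde\Gamma(x)y$ for all $a\in\mathbb F$ and $y\in W$.
- (b) $\tilde T(x)$ satisfies (DS), with the $l$-th derivative read as $(\tilde\Gamma(x)v_l)_{j_l}$.

In each of these equations, both sides have degree at most $7$ along $\mathcal P$. The largest case is $A\tilde T_1\tilde T_2$. By Lemma 4, (a) and (b) hold at every $x$.

For $P\in\mathcal P$, let $D_P(x)$ be the coefficient of $t$ in the cubic $t\mapsto\tilde T(x+td_P)$. By interpolation, $D_P$ is a linear combination of four translates of $\tilde T$. So $h_P(x)=D_P(x)-\tilde\Gamma(x)d_P$ is cubic along $\mathcal P$. By (C2), $h_P(x)=0$ in every good sample with $P\in\mathcal P$. Lemma 4 now shows that $h_P\ne0$ for at most $0.063N$ indices. By (1), the directions $d_P$ with $P\in\mathcal P$ and $h_P=0$ contain a basis of $W$.

Use this basis for coordinates. Interpolating one coordinate at a time represents $\tilde T$ by a polynomial of degree at most $3$ in each coordinate. Its formal derivative in a basis direction $d_P$ takes the values $D_P(x)=\tilde\Gamma(x)d_P$. By (a), $\partial_y\tilde T(x)=\tilde\Gamma(x)y$ for all $x$ and $y$. By (b), $\tilde T$ satisfies (DS) at every point.

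Finally, $A$ and $B$ have degree at most one in each of these coordinates. Both sides of each equation therefore have degree at most $7<q$ in each coordinate, so they are equal as polynomials. ∎

A *probe* of a record $\beta$ reads one bit $\psi(\beta(y_0,y))$, where $\psi$ is an $\mathbb F_2$-linear functional on $\Lambda$.

**Lemma 8** *There is a test that makes $18$ nonadaptive random probes at $x$ and the $x_i$, accepts whenever (C1)–(C6) hold, and otherwise rejects with probability at least $1/8$.*

*Proof.* Recall that a nonzero form over $\mathbb F_2$ that is linear in each of $e$ arguments equals $1$ with probability at least $2^{-e}$. Below, $\psi$ and $\psi'$ are uniformly random $\mathbb F_2$-linear functionals on the appropriate space. The test makes all of the following checks.

1. For (C1), choose $(y_0,y)$ at random. Compare $\psi(y_0T+\Gamma y)$ at $x$ with its interpolated value. The interpolation coefficients can be absorbed into $\psi$, so this takes five probes.
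2. For (C2), apply $\psi$ to both sides. This takes five probes.
3. For (C3), compare $\psi(\Gamma(ay))$ with $\psi(a\Gamma y)$ for random $a,y$. This takes two probes.
4. For (C4), compare $(\psi\otimes\psi')(Z)$ with $\psi(T_1)\psi'(T_2)$. This takes three probes.
5. For (C5), choose $Q\in[N]$ at random and apply $\psi$ to both sides of
$$H(d_Q)=\sum_lu_{Q,l}\Big(\Gamma\sum_{l'}u_{Q,l'}v_{l'}\Big)_{j_l}.$$
This takes two probes.
6. Condition (C6) is a system of $\mathbb F_2$-affine equations in $(T,H,Z)$, with coefficients computable from $x$. Check the sum of a random subset of them. This takes one probe.

Checks 1–4 and 6 detect a failure of their condition with probability at least $1/8$. If (C3) holds, the equation in check 5 is (C5) at $y=d_Q$. By (1), a failure of (C5) is then detected with probability at least $(1-\lambda)/2$. ∎

### 5.2 Binary proofs

Let $\Lambda'$ be the $\mathbb F_2$-dual of $\Lambda$, and put
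$$Y=\Lambda'\times(\mathbb F_2\times W)\times\mathbb F_2,\qquad X=W\times Y .$$
The size of $X$ is $2^{O(\kappa)}$ for fixed $\lambda$, which is polynomial. A *proof* is a function $\pi:X\to\mathbb F_2$. The honest proof is
$$\pi(x,\psi,w,a)=\psi(\beta_x(w))+a .$$
Exactly half of its bits are ones.

Let $X_P=\mathbb Fd_P\times Y$. On each coset of $X_P$, the honest proof has degree at most $4$ over $\mathbb F_2$. Indeed, $t$ and $t^2$ are additive and $t^3=t\cdot t^2$, so the bits of $T,\Gamma,H$ at $x+td_P$ are quadratic in the bits of $t$. So are the bits of $Z$, because $T_1$ and $T_2$ are affine in $t$. The variables $\psi$ and $w$ add two to the degree.

We need two facts about polynomials over $\mathbb F_2$. First, writing $h_S=\sum_{i\in S}h_i$, a polynomial $\varphi$ of degree at most $e$ satisfies
$$\varphi(z)=\sum_{\emptyset\ne S\subseteq[e+1]}\varphi(z+h_S)\qquad\text{for all }z,h_1,\dots,h_{e+1}. \tag{3}$$
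Second, there is an absolute constant $c>0$ with the following property (Bhattacharyya et al. [8]). A function at distance $\delta$ from the polynomials of degree at most two sums to $1$ over a random three-dimensional affine subspace with probability at least $c\delta$.

**Basic Verifier**

1. **Sampling:** Choose $x$, $P$ and the $t_i$ as in Section 5.1.
2. **Degree Test:** Check that $\pi(x,\cdot)$ sums to zero over a random three-dimensional affine subspace of $Y$, whose points are read in random order.
3. **Probing:** Run the test of Lemma 8. Answer a probe $(\psi,w)$ at a point $x'$ by
$$\varphi(\psi,w,0)+\varphi(\psi,0,0)+\varphi(0,w,0)+\varphi(0,0,0). \tag{4}$$
Obtain each of these four values by applying the right side of (3) to $\pi(x',\cdot)$, with $e=2$ and fresh uniform $h_1,h_2,h_3\in Y$. ∎

The verifier makes $8+18\cdot28=512$ queries. Each is uniform on $X$, and any two coincide with probability at most $1/|Y|$.

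**Theorem 2** *If (BS) is solvable, the Basic Verifier always accepts the honest proof. Otherwise it rejects every proof with probability at least $\gamma_0$, where $\gamma_0>0$ is an absolute constant.*

*Proof.* The honest proof is quadratic on $Y$ for each $x$, and (4) returns the correct probe. This gives the first assertion.

Suppose that a proof $\pi$ is rejected with probability $\rho$. Let $\varphi_x$ be a polynomial of degree at most two nearest to $\pi(x,\cdot)$. By Step 2, their average distance is at most $\rho/c$.

For $\varphi=\varphi_x$, the expression (4) is bilinear in $(\psi,w)$, and so it defines a record $\beta_x$. Except with probability $504\rho/c$, Step 3 answers all probes according to these records. If (BS) is unsolvable, Lemmas 6–8 give
$$\rho+504\rho/c\ge10^{-3}/8 .\qquad∎$$

## 6 Strengthened verifier

So far the queries may be strongly correlated. We now spread them out by using the directions $d_P$ once more.

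**Mixing Verifier**

1. Run the Basic Verifier.
2. For each of its queries $z$, choose a fresh uniform $P\in[N]$ and fresh uniform $h_1,\dots,h_5\in X_P$. In place of $\pi(z)$, use $\sum_{\emptyset\ne S\subseteq[5]}\pi(z+h_S)$. ∎

**Theorem 3** *There are absolute constants $r$ and $\gamma>0$ such that the following holds for every fixed $\lambda>0$. From a system of quadratic equations over $\mathbb F_2$, one can construct in polynomial time a set $X$ and a list of constraints. Each constraint consists of positions $z_1,\dots,z_r\in X$ and a predicate $\Phi:\{0,1\}^r\to\{0,1\}$, and:*

1. *If the system is solvable, some assignment $\pi:X\to\{0,1\}$ with exactly $|X|/2$ ones satisfies all the constraints.*
2. *Otherwise, every assignment violates at least a fraction $\gamma$ of them.*
3. *In a uniformly random constraint, each $z_i$ is uniform on $X$. For $i\ne j$ we have $\Pr\{z_i=z_j\}\le\lambda$, and every assignment $\pi$, of mean $\mu$ say, satisfies*
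$$\big|\mathrm E[\pi(z_i)\pi(z_j)]-\mu^2\big|\le\lambda .$$

*Proof.* We may assume $\lambda\le10^{-7}$. List all the random choices of the Mixing Verifier; there are polynomially many. Here $r=512\cdot31$. Part 1 follows from Theorem 2 and from (3) with $e=4$.

For part 2, fix $\pi$. Form a random proof $\pi'$ by carrying out Step 2 once for every $z\in X$, independently. When the $512$ basic queries are distinct, the Mixing Verifier on $\pi$ behaves exactly as the Basic Verifier on $\pi'$. So it rejects with probability at least $\gamma_0-512^2/|Y|$. This is at least $\gamma:=\gamma_0/2$ for large $\kappa$.

For part 3, each query is an independent translate of a uniform point, and hence is uniform. Let $z_i$ come from the basic query $z$ and the index $P$, and let $z_j$ come from $z'$ and $P'$.

Given $z,P,z',P'$, the positions $z_i$ and $z_j$ are independent and uniform on $z+X_P$ and $z'+X_{P'}$. This is true even when they come from the same basic query, since $h_S$ and $h_{S'}$ are independent for distinct nonempty $S,S'$. In particular $\Pr\{z_i=z_j\}\le1/|Y|\le\lambda$.

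Let $h=\pi-\mu$, regarded as a real function, and let $\bar\Pi_P$ average over cosets of $X_P$. This operator averages over $Y$ and then applies $\Pi_P$. The point $z$ is uniform and independent of $P$, and the same is true of $z'$ and $P'$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\big|\mathrm E[h(z_i)h(z_j)]\big|=\big|\mathrm E[\bar\Pi_Ph(z)\,\bar\Pi_{P'}h(z')]\big|\le\mathrm E_P\|\bar\Pi_Ph\|^2\le\lambda .\qquad∎$$

## 7 Hardness of the graph problems

### 7.1 Hinge systems

For $\xi\in[0,1]^X$ write $\xi(S)=\sum_{z\in S}\xi_z$, and let $a_+=\max\{a,0\}$. A *hinge* is a function $(\xi(S)-b)_+$, where $1\le|S|\le r$ and $b$ is an integer with $0\le b\le|S|$.

A *hinge system* is a list of $M$ hinges $(S_j,b_j)$ in which all elements of $X$ occur equally often. Let $\Delta\le r$ be the average size of the $S_j$, and put
$$h(\xi)=\frac1M\sum_{j=1}^M(\xi(S_j)-b_j)_+ .$$

**Lemma 9** *There is an absolute constant $0<\epsilon_0\le1$ for which it is NP-hard to distinguish the following cases, given a hinge system with $|X|$ even and a rational $\theta\ge0$.*

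- *Yes: some $\xi\in\{0,1\}^X$ of mean $1/2$ has $h(\xi)\ge\theta$.*
- *No: every $\xi\in[0,1]^X$, of mean $\mu$ say, has $h(\xi)\le\theta-\epsilon_0+r(\mu-\frac12)_+$.*

*One may also require $|X|$ to exceed any given constant.*

*Proof.* Write a predicate from Theorem 3 as a real multilinear polynomial
$$\Phi(\xi)=\sum_{S\subseteq[r]}\phi_S\prod_{i\in S}\xi_i .$$
The $\phi_S$ are integers with $|\phi_S|\le2^r$. For $\xi\in\{0,1\}^r$ and $S\ne\emptyset$,
$$\prod_{i\in S}\xi_i=(\xi(S)-|S|+1)_+,\qquad\binom{\xi(S)+1}2=\sum_{b=0}^{|S|-1}(\xi(S)-b)_+ .$$
Hence $\phi_S\prod_{i\in S}\xi_i+2^r\binom{\xi(S)+1}2$ is a sum of at most $(r+1)2^r$ hinges on $S$. Make their number exactly $(r+1)2^r$ by adding zero hinges, those with $b=|S|$. Summing over $S$, we have expressed $\Phi-\phi_\emptyset+\Psi$ as a sum of hinges, where
$$\Psi(\xi)=2^r\sum_{S\ne\emptyset}\binom{\xi(S)+1}2 .$$
The polynomial $\Psi$ is quadratic and does not depend on $\Phi$.

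Collect these hinges over all $R$ constraints. If a constraint repeats a position, replace each of its hinges by one zero hinge on $\{z_i\}$ for each $i\in S$. Each $z_i$ is uniform, so the result is a hinge system. Also $R/M$ is at least a positive absolute constant.

Let $\Psi_0$ be the mean of $\Psi$ on $\{0,1\}^r$. Take $\xi\in\{0,1\}^X$ of mean $1/2$, and let $\operatorname{val}(\xi)$ be the fraction of constraints that it satisfies. By part 3 of Theorem 3,
$$\frac MR\,h(\xi)=\operatorname{val}(\xi)-\mathrm E[\phi_\emptyset]+\Psi_0\pm O(\lambda).$$
The implied constant depends only on $r$. Since $r$ and $\gamma$ do not depend on $\lambda$, we can now fix $\lambda$ so that the error is at most $\gamma/4$. Put
$$\theta=\frac RM\Big(1-\frac\gamma4-\mathrm E[\phi_\emptyset]+\Psi_0\Big)_+ .$$
A solvable system gives the Yes case. An unsolvable one gives $h(\xi)\le\theta-\gamma R/(2M)\le\theta-\epsilon_0$ for all binary $\xi$ of mean $1/2$, with a suitable $\epsilon_0$.

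By convexity, the same bound holds for fractional $\xi$ of mean $1/2$. Finally, $h$ is nondecreasing, and lowering coordinates so that the mean falls by $a$ lowers $h$ by at most $\Delta a$. This gives the No case. The size of $X$ can be increased by padding (BS). ∎

All three reductions start from the same graph. Fix an integer $\tau\ge2r/\epsilon_0$ and assume $|X|\ge\tau$. Repeat the list of hinges so that $|X|$ divides $M$, and let $L=\tau M/|X|\le M$.

The *core graph* has $L$ *copies* of each $z\in X$, making $\tau M$ copies in all. It also has a *hinge vertex* for each $j\in[M]$, adjacent to all copies of the elements of $S_j$.

A set of vertices defines a vector $\xi$, where $\xi_z$ is the fraction of the copies of $z$ in the set. Hinge vertex $j$ is then adjacent to $L\xi(S_j)$ copies in the set.

### 7.2 Bipartite MVC

**Theorem 4** *For every rational $0<\sigma<1/2$ there is an $\epsilon>0$ such that it is NP-hard to approximate MVC within $1-\epsilon$ in simple unweighted bipartite graphs with $k=\lfloor\sigma n\rfloor$.*

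*Proof.* Add auxiliary vertices to the core graph as follows.

- For each $z$, join all copies of $z$ to $rL$ new vertices.
- Split the hinge vertices into $\lceil M/L\rceil$ groups of size at most $L$, and give each group $rL$ new vertices. Join hinge vertex $j$ to $(r-|S_j|+b_j)L$ of the new vertices of its group.

The graph is simple and bipartite, has $O(M)$ vertices, and has maximum degree at most $2rL$. Auxiliary vertices have degree at most $L$. Put
$$k_0=\tau M/2+M,\qquad w_0=rLk_0+L\sum_jb_j .$$

Consider any $k_0$ vertices. A chosen copy covers $rL$ edges outside the core, and a chosen auxiliary vertex covers at most $rL$ edges. A chosen hinge vertex $j$ covers $rL+b_jL$ edges. If $j$ is not chosen, then $L\xi(S_j)$ of its core edges are covered. The number of covered edges is therefore at most
$$rLk_0+L\sum_j\max\{b_j,\xi(S_j)\}=w_0+LM\,h(\xi).$$
The mean of $\xi$ is at most $1/2+1/\tau$. In the No case, the optimum is thus at most $w_0+LM(\theta-\epsilon_0/2)$.

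In the Yes case, choose the $\tau M/2$ copies given by $\xi$ and the hinge vertices with $\xi(S_j)<b_j$. Then choose further copies until there are $k_0$ vertices. The same count shows that at least $w_0+LM\theta$ edges are covered.

It remains to adjust the density. Add $p$ disjoint copies of the complete bipartite graph $K_{t,t}$, with $t=2rL$, and put $k=k_0+pt$. This increases the optimum by exactly $pt^2$. Indeed, $i$ vertices cover at most $t\min\{i,pt\}$ of the new edges, while each vertex beyond $k_0$ in the old graph gains at most $t$ edges.

Since $\sigma<1/2$, adding $O_\sigma(M)$ vertices in this way makes $k\ge\sigma n$. Now add isolated vertices until $k=\lfloor\sigma n\rfloor$. The final graph has $O_\sigma(LM)$ edges, and the two cases differ by $LM\epsilon_0/2$. ∎

### 7.3 Two partition problems

**Theorem 5** *There is an $\epsilon>0$ such that, in simple unweighted graphs, it is NP-hard to approximate Dense-$\frac n2$-Subgraph within $1-\epsilon$, and NP-hard to approximate Min-Bisection within $1+\epsilon$.*

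*Proof.* For the first problem, add $rL$ *hubs* to the core graph. Join every copy to all the hubs, and join hinge vertex $j$ to $(r-b_j)L$ of them. Add $M+rL$ isolated vertices. Then $k=n/2=\tau M/2+M+rL$.

In a set of $k$ vertices, a copy has at most $rL$ edges to hubs, and hinge vertex $j$ has at most $L(r-b_j+\xi(S_j))$ edges. So the set spans at most $rLk+LMh(\xi)$ edges. The mean of $\xi$ is at most $1/2+1/\tau+r/|X|$. In the No case, the optimum is therefore at most
$$rLk+LM\big(\theta-\epsilon_0/2+r^2/|X|\big).$$

In the Yes case, take the hubs, the copies given by $\xi$, the hinge vertices with $\xi(S_j)>b_j$, and further copies up to size $k$. They span at least
$$rL(k-rL)+LM\theta=rLk+LM\big(\theta-r^2\tau/|X|\big)$$
edges. For large $|X|$ the difference is at least $LM\epsilon_0/4$, and the graph has $O(LM)$ edges.

For Min-Bisection, add to the core graph $M$ isolated vertices and two cliques $\mathcal K_0,\mathcal K_1$, each with $10rLM+\tau M+2M$ vertices. Join hinge vertex $j$ to $2b_jL$ vertices of $\mathcal K_0$ and to $|S_j|L$ vertices of $\mathcal K_1$.

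A bisection that splits a clique cuts more than $10rLM$ edges. Every other bisection separates the two cliques, since together they contain more than half of the vertices. Let $\xi$ be defined by the side containing $\mathcal K_1$. There are only $2M$ hinge and isolated vertices, so the mean $\mu$ of $\xi$ satisfies $|\mu-1/2|\le1/\tau$.

On the side of $\mathcal K_0$, hinge vertex $j$ has $L(|S_j|+\xi(S_j))$ cut edges. On the other side it has $L(|S_j|-\xi(S_j)+2b_j)$. The smaller of these is
$$L\big(|S_j|+\xi(S_j)-2(\xi(S_j)-b_j)_+\big).$$
All elements occur equally often, so the cut is at least $LM(\Delta+\Delta\mu-2h(\xi))$.

In the Yes case, place each hinge vertex on its better side and restore the balance with the isolated vertices. The cut is at most
$$w_1=LM(3\Delta/2-2\theta)\le3rLM/2 .$$
In the No case, a bisection that splits no clique cuts at least
$$w_1+LM(2\epsilon_0-3r/\tau)\ge w_1+LM\epsilon_0/2$$
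edges. A bisection that splits a clique also exceeds the last bound. The gap is thus a constant fraction of $w_1$. ∎

## References

[1] A. A. Ageev and M. I. Sviridenko, "Approximation algorithms for maximum coverage and max cut with given sizes of parts," *IPCO* (1999) 17–30.

[2] N. Apollonio and B. Simeone, "The maximum vertex coverage problem on bipartite graphs," *Discrete Appl. Math.* 165 (2014) 37–48.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM* 45 (1998) 501–555.

[4] P. Austrin and A. Stanković, "Global cardinality constraints make approximating some Max-2-CSPs harder," arXiv:1907.04165 (2019).

[5] J. M. Ball, "Convexity conditions and existence theorems in nonlinear elasticity," *Arch. Rational Mech. Anal.* 63 (1977) 337–403.

[6] E. Ben-Sasson, Y. Kaplan, S. Kopparty, O. Meir and H. Stichtenoth, "Constant rate PCPs for Circuit-SAT with sublinear query complexity," *J. ACM* 63 (2016).

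[7] E. Ben-Sasson, M. Sudan, S. Vadhan and A. Wigderson, "Randomness-efficient low degree tests and short PCPs via epsilon-biased sets," *STOC* (2003).

[8] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman, "Optimal testing of Reed–Muller codes," *FOCS* (2010).

[9] B. Caskurlu, V. Mkrtchyan, O. Parekh and K. Subramani, "Partial vertex cover and budgeted maximum coverage in bipartite graphs," *SIAM J. Discrete Math.* 31 (2017).

[10] U. Feige, "Relations between average case complexity and approximation complexity," *STOC* (2002).

[11] A. S. Fraenkel and Y. Yesha, "Complexity of problems in games, graphs and algebraic equations," *Discrete Appl. Math.* 1 (1979) 15–30.

[12] K. Friedl and M. Sudan, "Some improvements to total degree tests," *Third Israel Symposium on Theory of Computing and Systems* (1995).

[13] A. Garcia and H. Stichtenoth, "On the asymptotic behaviour of some towers of function fields over finite fields," *J. Number Theory* 61 (1996) 248–273.

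[14] Q. Han, Y. Ye, H. Zhang and J. Zhang, "On approximation of Max-Vertex-Cover," manuscript, April 2000.

[15] G. Joret and A. Vetta, "Reducing the rank of a matroid," *Discrete Math. Theor. Comput. Sci.* 17 (2015).

[16] S. Khot, "Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique," *SIAM J. Comput.* 36 (2006) 1025–1071.

[17] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM* 39 (1992) 859–868.

[18] P. Manurangsi, "A note on Max k-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation," arXiv:1810.03792 (2018).

[19] S. Mao, preprint on Cayley high-dimensional expanders of polynomial degree over $\mathbb F_2^n$ (2026). Cited from memory; bibliographic details not verified.

[20] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, September 2026.

[21] V. Th. Paschos, "A polynomial time approximation schema for maximum k-vertex cover in bipartite graphs," arXiv:1909.08435 (2019).

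[22] E. Petrank, "The hardness of approximation: gap location," *Computational Complexity* 4 (1994) 133–157.

[23] P. Raghavendra, D. Steurer and M. Tulsiani, "Reductions between expansion problems," *CCC* (2012).

[24] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA* (2012).

[25] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Comput.* 25 (1996) 252–271.

[26] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth and V. Deolalikar, "A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound," *IEEE Trans. Inform. Theory* 47 (2001) 2225–2241.
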